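# Reaching a Secret Goal under Noise: A Phase Transition in the Delay-Predictability Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Goal Prediction game of Tsitsiklis and Xu, an agent on a connected graph can make the risk that a uniformly distributed goal is predicted inversely proportional to her extra delay. We study the game when each move is replaced by a random one with probability $\varepsilon<1$.

For $\varepsilon<1/2$, the inverse law survives on every connected graph. For $\varepsilon>1/2$, a different law takes its place. On every connected graph with $n$ vertices and $m$ edges, and for $k\le n$, risk $1/k$ costs an extra delay of $O(k^{1-\gamma}m^{\gamma}\log^2 2k)$, for an explicit $\gamma(\varepsilon)\in(0,1)$. In the worst case over multigraphs, this is optimal up to the logarithmic factor, for $k$ between the orders of $\log m$ and $m$. On random $d$-regular graphs, we locate the transition at $\varepsilon=d/(2d-2)$ and find the exponent of the tradeoff on both sides. Finally, consider bounded-degree regular expanders with sufficient noise, any prior, and any time budget that is at least the stochastic diameter. There, announcing a list of suspects in advance and then visiting them is optimal, up to a factor of 2 in risk and a polylogarithmic factor in delay.

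*Key words:* privacy, goal reaching, stochastic shortest path, biased random walk, phase transition

## 1. Introduction

An agent whose movements are watched can still protect her destination by spending time on decoys. Tsitsiklis and Xu (2018) showed that the exchange rate is essentially the same on every network: order $k$ extra steps bring the probability of a correct prediction down to $1/k$.

Their agent has perfect control. What if her moves sometimes fail? Does noise help, by supplying detours that she did not have to plan? Or does it hurt, by forcing her to show which mistakes she cares to correct? Erturk and Xu (2020) showed that on several families of high-degree graphs, noise preserves the inverse law and adds only an overhead to the delay. In this paper we treat general graphs and show that, beyond a critical noise level, the law itself changes.

### 1.1. Preview of the Model

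An agent walks on a graph towards a goal $D$ drawn from a known prior. At each step she selects an incident edge. With probability $\varepsilon$, the selection is ignored and she crosses a uniformly random incident edge. An adversary, who knows her strategy and watches her positions, may guess $D$ once, no later than her arrival.

The *delay* is the expected arrival time, and the *prediction risk* is the probability of a correct guess. The role of the diameter is played by the *stochastic diameter* $H$: the optimal expected travel time between the worst pair of vertices, when secrecy is of no concern.

### 1.2. A Motivating Example

Following Erturk and Xu (2020), think of an encrypted message that must reach its recipient through unreliable relays, while an observer traces its route. In a large overlay network, each relay typically has few links, and the links are arranged to expand well. We will see that such networks can be among the most expensive for the sender's privacy.

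### 1.3. The Tradeoffs

Where many more edges lead away from a vertex than towards it, noise repels the agent from that vertex. She must then approach her goal many times before she reaches it. These *near misses* distinguish the goal from vertices that she passes by accident. A convincing decoy needs near misses of its own, and these are costly.

*Example.* Let $\varepsilon=3/4$, and take a random 9-regular graph with $n$ vertices and a uniform goal. Up to factors $n^{o(1)}$, our results give $H=n^{1/3}$ and

$$\text{prediction risk}=\left(\frac{n^{1/3}}{\text{delay}}\right)^{3/2}.$$

With a delay of $n^{1/2}$, far more than is needed to reach any goal, the best possible risk is $n^{-1/4}$. The inverse law would have predicted $n^{-1/2}$.

### 1.4. Preview of Main Results

1. **All graphs (Theorem 1).** For a uniform goal, risk $1/k$ costs $O(k)$ steps beyond $H$ when $\varepsilon<1/2$. When $\varepsilon>1/2$ and $\log m\ll k\ll m$, the worst-case cost over multigraphs with $m$ edges is $k^{1-\gamma}m^\gamma$, up to a factor $O(\log^2 k)$.
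2. **Each expander and each prior (Theorem 2).** On a bounded-degree regular expander with enough noise, and for budgets of at least $H$, the agent may as well announce all her decoys before moving. This loses a factor of 2 in risk and a polylogarithmic factor in delay.
3. **Random regular graphs (Theorem 3).** For a uniform goal, we find the threshold and the exponent of the tradeoff. Above the threshold, the inverse law fails by polynomial factors, even though the degrees are bounded.

### 1.5. Related Work

The game is due to Tsitsiklis and Xu (2018), as is the idea of announcing a segment of a depth-first tour. The closest work is Erturk and Xu (2020), whose noise model we use. Their results cover complete graphs, dense random graphs, and specially designed graphs of average degree $\gg\sqrt n$. They point out that their general bound deteriorates as the graph becomes sparse. Their adversary guesses after seeing the whole trajectory. Our upper bounds hold against such an adversary, and our lower bounds use only one who guesses in real time.

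Without the adversary, the dynamics are the biased random walk of Azar et al. (1996), in the time-dependent form studied by Haslegrave et al. (2022). Olesker-Taylor et al. (2024) show that this walk can cover a bounded-degree regular expander in linear time. Bukh and Dubroff (2026) obtain time $n^{1+o(1)}$ on all bounded-degree graphs. We need instead the cost of covering a small part of a large graph. Attracting the walk to a set by decaying edge weights is an idea from this literature. So is summing hitting times over a shrinking target set, which we do in Section 5.

Our covering procedure is a self-repelling walk with an explicit invariant measure. Such measures appear in Tarrès et al. (2012), Horváth et al. (2012), and Benaïm and Gauthier (2017). We adapt the idea by letting the repulsion act along dyadic pieces of a segment. The use of near misses is related in spirit to attacks that exploit repeated communication with the same party (Wright et al. 2004). Here, the noise forces the repetition within a single trip.

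### 1.6. Organization

Section 2 defines the game, and Section 3 states the results. Theorem 1 is proved in Section 4, and Theorems 2 and 3 in Section 5. Section 6 discusses what remains open.

## 2. The Noisy Goal Prediction Game

**Definition 1 (Elements of the game).** The game is specified by:

(a) a connected undirected graph $G=(\mathcal V,\mathcal E)$ with $n\ge2$ vertices and $m$ edges, without loops but possibly with parallel edges;

(b) an initial vertex $x_0$;

(c) a prior $\pi$ for the goal $D$, with $c^*=\max_v\pi_v$;

(d) a noise level $\varepsilon\in(0,1)$.

We write $\delta=1-\varepsilon$. Logarithms are natural unless a base is shown.

### 2.1. Agent Strategies and Trajectories

The agent starts at $X_0=x_0$, where she may send a public signal $\Gamma$. At each time she selects an edge at $X_t$, using $D$, her past moves, and private randomness. She crosses that edge with probability $\delta$, and a uniformly random edge at $X_t$ otherwise. The walk continues forever. Its *delay* is $\mathbb E(T)$, where $T=\min\{t\ge0:X_t=D\}$.

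Call a process a *controlled walk* if, given the past, each edge at the current vertex $x$ is crossed next with probability at least $\varepsilon/\deg(x)$. Every strategy generates a controlled walk, whether the goal is fixed or drawn from any distribution. Conversely, the agent can realize any such probabilities $q_e$, by selecting $e$ with probability $(q_e-\varepsilon/\deg(x))/\delta$.

Let $H$ be the maximum, over $x$ and $y$, of the least expected time for a controlled walk from $x$ to reach $y$.

We will often use the following form of Wald's inequality. Suppose that each attempt at a task, given the past, takes expected time at most $a$ and succeeds with probability at least $p$. Then repeated attempts succeed in expected time at most $a/p$.

### 2.2. The Minimax Prediction Risk

The adversary knows the agent's strategy, and observes $\Gamma$ and the positions $X_t$ as they occur. He makes at most one guess, and wins if he names $D$ by time $T$. The *risk* of an agent strategy is the supremum of his winning probability. The *minimax prediction risk* $\mathcal Q(w)$ is the infimum of the risk over strategies with delay at most $w$.

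As in the noiseless game, the adversary can guess the current vertex at a uniformly random time in $\{0,\dots,\lfloor2w\rfloor\}$. By Markov's inequality,

$$\mathcal Q(w)\ge\frac1{4w+2}.\tag{1}$$

**Definition 2 (Announcing strategies).** A strategy is *announcing* if the moves depend on $D$ only through $\Gamma$. We define $\mathcal Q_{\rm ann}(w)$ in the same way as $\mathcal Q(w)$, using only these strategies.

Against an announcing strategy, even the entire trajectory adds no information to $\Gamma$. In particular, if $\Gamma$ is a function of $D$ with at most $N$ values, then the risk is at most $Nc^*$.

## 3. Main Results

For real $b>1$, let

$$\gamma_b=\frac{\log\big(\varepsilon b/(1+\delta b)\big)}{\log b},\qquad \gamma=\sup_{b>1}\gamma_b.\tag{2}$$

The following facts are proved in Appendix A.

**LEMMA 1.** *If $\varepsilon>1/2$, then $0<\gamma<1$, and the supremum is attained at some $b>3.5$. Some integer $b\ge4$ has $\gamma_b>\gamma-0.002$. If $\varepsilon=3/4$, then $\gamma=\gamma_8=1/3$.*

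**THEOREM 1.** *For each $\varepsilon\ne1/2$, there is a constant $C$, depending only on $\varepsilon$, such that the following hold.*

*(a) If $\varepsilon<1/2$, then for all $G$, $x_0$, $\pi$, and $k\in\{1,\dots,n\}$,*

$$\mathcal Q(H+Ck)\le nc^*/k.$$

*(b) If $\varepsilon>1/2$, then for all $G$, $x_0$, $\pi$, and $k\in\{1,\dots,n\}$,*

$$\mathcal Q\big(H+Ck^{1-\gamma}m^\gamma\log^2(2k)\big)\le nc^*/k.$$

*(c) Let $\varepsilon>1/2$, and let $k,m$ be positive integers with $C\log m\le k\le m/C$. There is a multigraph with at least $k$ vertices and at most $m$ edges, and an initial vertex, such that under the uniform prior,*

$$\mathcal Q\big(H+k^{1-\gamma}m^\gamma/C\big)>1/k.$$

For the uniform prior, $nc^*=1$, so parts (b) and (c) match up to the logarithmic factor. Our next result concerns individual graphs. Let $e(A)$ be the number of edges with both ends in $A$.

**Definition 3.** A *$(d,b,\alpha)$-expander* is a simple $d$-regular graph in which:

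(i) at least $\alpha|A|$ edges leave each set $A$ with $|A|\le n/2$;

(ii) $e(A)\le d|A|/(b+1)$ whenever $|A|\le\alpha n$.

Here $0<\alpha\le1/2$, and $b$ acts as a branching number.

**THEOREM 2.** *Fix $d,b,\alpha,\varepsilon$ with $b>1+\delta d/\varepsilon$. There is a constant $C$ such that for every $(d,b,\alpha)$-expander with $n\ge C$, every $x_0$ and $\pi$, and every $w\ge H$,*

$$\tfrac12\,\mathcal Q_{\rm ann}\big(w\log^Cn\big)\le\mathcal Q(w)\le\mathcal Q_{\rm ann}(w).$$

*The strategies on the left need only announce a nested sequence of sets and cover these sets in order.*

Condition (i) implies (ii) with $b=(d+\alpha)/(d-\alpha)$. Thus Theorem 2 applies to every family of $d$-regular expanders once $\varepsilon$ is close enough to 1. On random regular graphs, it applies throughout regime (b) below.

**THEOREM 3.** *Fix $d\ge3$ and $\varepsilon$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices, let $\pi$ be uniform, and let $x_0$ be arbitrary. The following hold with probability tending to 1 as $n\to\infty$.*

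*(a) If $\varepsilon<d/(2d-2)$, then $H=O(\log n)$, and $\mathcal Q(w)=\Theta(1/w)$ for $2H\le w\le n$.*

*(b) If $\varepsilon>d/(2d-2)$, then $\beta=\gamma_{d-1}$ lies in $(0,1)$, and for each fixed $\omega\in(\beta,1]$,*

$$H=n^{\beta+o(1)},\qquad \mathcal Q(n^\omega)=n^{-\frac{\omega-\beta}{1-\beta}+o(1)}.$$

In part (b), a polynomially small risk $1/k$ costs a delay of $k^{1-\beta}m^{\beta+o(1)}$. By Lemma 1, simple graphs of bounded degree therefore attain the exponent of Theorem 1(b) exactly when $\varepsilon=3/4$, and to within $0.002$ for every $\varepsilon>1/2$.

## 4. Proof of Theorem 1

In this section, constants depend only on $\varepsilon$.

### 4.1. Overview of the Proof

The agent announces a segment of length $O(k)$ containing her goal, travels to it, and visits all its vertices. When $\varepsilon>1/2$, pursuing those vertices one at a time can be too slow, so she pursues them together.

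We first find edge weights that hold the walk near the segment (Section 4.2). These weights leave some control unused on the segment itself. We use that control to equalize the time spent at the segment's vertices, which forces all of them to be visited (Section 4.3). The lower bound comes from a funnel that pulls the agent away from a large set of possible goals (Section 4.5).

### 4.2. Holding the Walk Near a Segment

**PROPOSITION 1.** *Let $\varepsilon>1/2$, and let $F\subseteq\mathcal E$ be nonempty. There are weights $\kappa_e\in(0,1]$, equal to 1 on $F$, such that*

$$\kappa_e\ \ge\ y_x:=\frac{\varepsilon}{\deg(x)}\sum_{e'\ni x}\kappa_{e'}\qquad\text{for all }x\text{ and }e\ni x,\tag{3}$$

*and $\sum_e\kappa_e=O(|F|^{1-\gamma}m^\gamma)$.*

*Proof.* Consider the vectors in $[0,1]^{\mathcal E}$ that equal 1 on $F$ and satisfy Eq. (3). They form a compact set containing the all-ones vector. Choose one with the smallest sum. Its entries are positive, by Eq. (3) and connectivity.

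Every $e\notin F$ has $\kappa_e=y_x$ at some endpoint $x$, since otherwise we could lower $\kappa_e$. Assign $e$ to one such endpoint.

Fix $x$. Suppose that $j$ of its edges are assigned to it and $i$ are not. We have $i\ge1$, since otherwise $y_x=\varepsilon y_x$. Put $b=j/i$. By the definition of $y_x$, the average weight of the $i$ other edges is $\rho y_x$, where $\rho=(1+\delta b)/\varepsilon$. With $s=1/(1-\gamma)$, we have

$$\rho\ge1/\varepsilon,\qquad \rho^s\ge b.$$

The second inequality follows from Eq. (2) if $b>1$, and is trivial otherwise.

Let $z=(|F|/m)^{1/s}$, and define

$$\psi(y)=(z^{1-s}-y^{1-s})_+,\qquad \phi(y)=y^s\psi(y)=(z^{1-s}y^s-y)_+.$$

The function $\psi$ is nondecreasing, and $\phi$ is convex. By Jensen's inequality, the sum of $\phi(\kappa_e)$ over the $i$ edges at $x$ that are not assigned to $x$ is at least

$$i\,\phi(\rho y_x)\ge j\,y_x^s\,\psi(y_x/\varepsilon).$$

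Sum this over $x$. An edge outside $F$ is unassigned at exactly one end, and an edge of $F$ at both. Hence

$$\sum_{e\notin F}\kappa_e^s\big(\psi(\kappa_e/\varepsilon)-\psi(\kappa_e)\big)\le2|F|\phi(1)\le2|F|z^{1-s}=2mz.$$

Every summand is nonnegative, and one with $\kappa_e\ge z$ equals $(1-\varepsilon^{s-1})\kappa_e$. It follows that

$$\sum_e\kappa_e\le|F|+mz+\frac{2mz}{1-\varepsilon^{s-1}}.$$

Finally, $|F|\le mz=|F|^{1-\gamma}m^\gamma$. Q.E.D.

### 4.3. Visiting the Whole Segment

**PROPOSITION 2.** *Let $v_0,\dots,v_r$ be a walk with $r\ge1$ that uses each edge at most twice, and let $F$ be its edge set. Let $\kappa$ be as in Proposition 1. Starting from $v_0$, the agent can visit every $v_i$ in expected time $O(\log^2(2r)\sum_e\kappa_e)$.*

*Proof.* We construct a jump process in an auxiliary continuous time. Each jump is one move of the agent.

**Step 1: Counters and rates.** Let $J=\lfloor\log_2r\rfloor+1$. Let $\mathcal I$ be the family of dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,r]$, with integers $i,j\ge0$. Each unit interval lies in at most $J$ of them. Each interval $[0,i]$ is a concatenation of at most $J$ of them.

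For $I=[i,i']\in\mathcal I$ and an oriented edge $e$, let $\xi_I(e)$ be the number of crossings of $e$ by $v_i,\dots,v_{i'}$, minus the number of crossings of its reversal. Then $\sum_I|\xi_I(e)|\le2J$, and

$$\sum_{e\text{ out of }x}\xi_I(e)=a_{x,I}:=\mathbf 1\{x=v_i\}-\mathbf 1\{x=v_{i'}\}.$$

The agent maintains a vector $u\in\mathbb R^{\mathcal I}$, which moves with velocity $a_x=(a_{x,I})_I$ while she is at $x$. Put $\eta=\delta/(2J)$. The jump rate along an oriented edge $e$ is

$$\lambda_e(u)=\begin{cases}\kappa_e,&e\notin F,\\[2pt] 1-\frac\delta2+\frac\eta2\sum_I\operatorname{sgn}(u_I)\,\xi_I(e),&e\in F.\end{cases}$$

Let $\lambda_x^+(u)$ and $\lambda_x^-(u)$ be the total rates of the edges out of and into $x$, respectively.

Rates on $F$ lie in $[\varepsilon,1]$, and $y_x\le\varepsilon$. Thus every edge out of $x$ has $y_x\le\lambda_e\le\kappa_e$, and Eq. (3) gives $\lambda_e/\lambda_x^+\ge\varepsilon/\deg(x)$. The agent can therefore implement the process. She privately samples the holding time, updates $u$, and then realizes the probabilities $\lambda_e(u)/\lambda_x^+(u)$.

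**Step 2: An invariant density.** Let $p(u)=\prod_I\frac\eta2e^{-\eta|u_I|}$. We have

$$\lambda_x^+(u)-\lambda_x^-(u)=\eta\sum_I\operatorname{sgn}(u_I)\,a_{x,I}.$$

Along any line with direction $a_x$, this is almost everywhere the derivative of $-\log p$.

Fix $x$ and $u$, and put $Z(t)=\exp\big(-\int_0^t\lambda_x^+(u-t'a_x)\,dt'\big)$. Differentiating $p(u-ta_x)Z(t)$ in $t$, and integrating back, gives

$$p(u)=p(u-\zeta a_x)Z(\zeta)+\int_0^\zeta (p\lambda_x^-)(u-ta_x)\,Z(t)\,dt\tag{4}$$

for every $\zeta>0$. As $\zeta\to\infty$, the first term on the right vanishes.

A *run* starts at $v_0$, with $u$ drawn from $p$. Let $\zeta$ denote the auxiliary time spent so far at $v_0$. The run ends when $\zeta$ reaches $\ell=12J/\eta$.

We claim that, for each $x$, the expected occupation measure of $(u,\zeta)$ while the process is at $x$ has density at most $p(u)$ on $\mathbb R^{\mathcal I}\times(0,\ell)$. We prove this for the first $N$ sojourns, by induction on $N$. The case $N=0$ is trivial.

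If the claim holds for $N$, then the arrivals at $x$ during the first $N$ jumps have expected density at most $p(u)\lambda_x^-(u)$. An arrival with counter $u-ta_x$ stays for a further time $t$ with probability $Z(t)$. There are two cases.

- If $x\ne v_0$, then $\zeta$ is constant during the sojourn. The occupation density for $N+1$ sojourns is at most the integral in Eq. (4) taken over $(0,\infty)$, which equals $p(u)$.
- If $x=v_0$, then the initial sojourn contributes the first term of Eq. (4), and later sojourns contribute at most the second. Their sum is at most $p(u)$.

Letting $N\to\infty$ proves the claim. Consequently, the expected number of jumps in a run is at most $2\ell\sum_e\kappa_e$, and the run ends almost surely. The second case, at $\zeta=\ell$, also shows that the final counter has density at most $p$. Its density is therefore exactly $p$.

**Step 3: Coverage.** Let $\ell_x$ be the auxiliary time spent at $x$ during the run. Fix $i$, and let $Y$ be the sum of the counters $u_I$ over the intervals that make up $[0,i]$. Telescoping gives

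$$Y_{\rm final}-Y_{\rm initial}=\ell-\ell_{v_i}.$$

If $v_i$ is missed, then $Y_{\rm final}\ge\ell/2$ or $Y_{\rm initial}\le-\ell/2$. At both times, $Y$ is a sum of at most $J$ independent Laplace variables, so $\mathbb E e^{\pm\eta Y/2}\le(4/3)^J$. Since $r<2^J$, the probability that some $v_i$ is missed is at most

$$2\cdot2^J(4/3)^Je^{-3J}<1/2.$$

A run ends at $v_0$, so it can be repeated with fresh counters. The expected number of moves until a run succeeds is at most $4\ell\sum_e\kappa_e=(96J^2/\delta)\sum_e\kappa_e$. Q.E.D.

### 4.4. Completing the Proof of the Upper Bounds

Take a depth-first tour of a spanning tree. It has $2n-2$ steps and uses each tree edge twice. Cut it into $\lceil(2n-2)/(4k)\rceil\le n/k$ segments of at most $4k$ steps each, and assign each vertex to one segment containing it.

The agent announces the segment assigned to $D$, and travels to its first vertex in expected time at most $H$. She then visits all its vertices, and afterwards walks at random. This strategy is announcing, so its risk is at most $nc^*/k$.

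If $\varepsilon<1/2$, she visits the vertices in order. Steering along shortest paths reduces the distance to a target by at least $1-2\varepsilon$ per move, in expectation. Each step of the segment thus takes expected time at most $1/(1-2\varepsilon)$, which proves part (a).

If $\varepsilon>1/2$, she uses Propositions 1 and 2, with $|F|\le r\le4k$. This proves part (b).

### 4.5. Proof of the Lower Bound

Let $b>3.5$ attain the supremum in Eq. (2). Put

$$\theta=\frac{\varepsilon b}{1+\delta b}=b^\gamma>1,\qquad L=\Big\lfloor\log_b\frac m{4k}\Big\rfloor.$$

For large $C$, we have $1\le L\le k$.

Take vertices $h_0,\dots,h_L$, attach $k$ leaves to $h_0$, and let $x_0=h_0$. Set $m_0=k$. For $1\le j\le L$, join $h_{j-1}$ to $h_j$ by $m_j=\lceil bm_{j-1}\rceil$ parallel edges. Since $m_j\le2kb^j$, there are at most $4kb^L\le m$ edges. At least a third of the vertices are leaves. Give $h_j$ level $j$, and give the leaves level $-1$.

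**The stochastic diameter.** Let $b_j=m_{j+1}/m_j\ge b$. Suppose that the agent always steers to a lower level, and let $t_j$ be the expected time from $h_j$ to $h_{j-1}$. Then $t_L=1$, and a first-step calculation gives

$$t_j\le\frac1\delta+\frac{\varepsilon b_j}{1+\delta b_j}\,t_{j+1}\le\frac1\delta+\theta\,\frac{b_j}b\,t_{j+1}.$$

Since $\prod_j(b_j/b)\le2$, we get $t_j=O(\theta^{L-j})$. Hence $h_0$ can be reached from anywhere in expected time $O(\theta^L)$.

Each visit to $h_0$ gives a chance of at least $\delta$ of reaching a chosen leaf. Steering upwards reaches any $h_j$ from $h_0$ in expected time $O(L)$. Thus $H=O(\theta^L)$.

**Leaves are rarely visited.** At a level $j$ with $0\le j<L$, any controlled walk moves down with probability at most

$$\delta+\frac\varepsilon{1+b}=\frac1{1+\theta}.$$

So $\theta^{-\text{level}}$ does not increase in expectation there. It falls by $\theta-1$ upon leaving a leaf, and rises by $(\theta-1)\theta^{-L}$ upon leaving $h_L$. It starts at 1 and stays positive. Therefore, the expected number of visits to leaves by time $t$ is at most

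$$N(t)=\frac1{\theta-1}+(t+1)\theta^{-L}.$$

**The adversary.** Consider a strategy with delay at most $w$. By two uses of Markov's inequality, the following hold together with probability at least $\frac13-\frac1{12}-\frac1{12}=\frac16$: the goal is a leaf, $T\le12w$, and there are at most $12N(12w)$ visits to leaves by time $12w$.

The adversary chooses one of the first $\lceil12N(12w)\rceil$ visits to leaves uniformly at random, and guesses the current vertex at that visit. This gives

$$\mathcal Q(w)\ge\frac c{1+w\theta^{-L}}$$

for some $c>0$.

Now $\theta^L\ge(m/(4bk))^\gamma$. For $w=H+k^{1-\gamma}m^\gamma/C$, we thus have $w\theta^{-L}=O(1+k/C)$. Since $k\ge C\log m$, taking $C$ large gives $\mathcal Q(w)>1/k$. This completes the proof of Theorem 1. Q.E.D.

## 5. Proofs of Theorems 2 and 3

### 5.1. Overview of the Proofs

We first show that no controlled walk can remain concentrated on an expander (Section 5.2). It follows that the goal is usually approached more than $\log_2n$ times before it is reached. So many approaches cannot all come as surprises, and the goal must therefore enter a list of vertices whose approaches the adversary could forecast (Section 5.3).

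This list is cheap to cover, which gives Theorem 2. It is also short, which gives the lower bound in Theorem 3.

In Sections 5.2–5.4, $G$ is a $(d,b,\alpha)$-expander with $n$ large, and

$$\rho=1+\frac{\delta d}\varepsilon<b,\qquad 0<g<1-\frac{\log\rho}{\log b}.$$

Constants depend only on $d,b,\alpha,\varepsilon,g$. We write "polylog" for a quantity bounded by a constant power of $\log n$.

We use one standard fact. By Definition 3(i) and Cheeger's inequality, the lazy simple random walk, after $O(\log n)$ steps from any vertex, gives every vertex probability at least $1/(2n)$ (Levin and Peres 2017, Chapters 12–13). The agent can reproduce this distribution by omitting the idle steps. We call this operation *mixing*.

### 5.2. Controlled Walks Spread Out

Let $f_t^A(x)$ be the maximum of $\mathbb P(X_t\in A)$ over controlled walks started at $x$.

**PROPOSITION 3.** *There are constants $C\ge1$ and $c>0$ such that for all $x$, $A$, and $t\ge1$,*

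$$f_t^A(x)\le C\sqrt t\,|A|^g\,(e^{-ct}+n^{-g}).\tag{5}$$

*Proof.* Put $s=1/(1-g)$, so that $\rho^s<b$. Fix a controlled walk. Let $\nu_u$ be its distribution at an independent Poisson time of mean $u$, and let $\Phi(u)=\sum_x\nu_u(x)^s$.

Differentiating the Poisson weights shows that $\frac d{du}\nu_u(x)$ is the net probability flow into $x$ in the step following that time. The flow out of $x$ along each edge lies between $(\varepsilon/d)\nu_u(x)$ and $\rho(\varepsilon/d)\nu_u(x)$. Hence an edge whose ends have masses $y\ge z$ contributes to $\Phi'$ at most $\varepsilon/d$ times

$$s(\rho z-y)(y^{s-1}-z^{s-1})\ \le\ s(\rho z-y)\,y^{s-1}(1-\rho^{1-s})\ \le\ (1-\rho^{1-s})(\rho^sz^s-y^s).$$

The first inequality holds because $\rho z-y$ and $z^{s-1}-(y/\rho)^{s-1}$ have the same sign. The second follows from convexity.

Let $A_h=\{x:\nu_u(x)^s>h\}$. Exactly $d|A_h|-e(A_h)$ edges meet $A_h$, so

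$$\sum_{\text{edges}}(\rho^sz^s-y^s)=\int_0^\infty\big((\rho^s+1)\,e(A_h)-d|A_h|\big)\,dh.$$

If $h\ge(\alpha n)^{-s}$, then $|A_h|\le\alpha n$, and the integrand is at most $-c_0|A_h|$, where $c_0=d(b-\rho^s)/(b+1)>0$. For smaller $h$, it is at most $-c_0|A_h|+O(n)$. Since $\int_0^\infty|A_h|\,dh=\Phi$, we obtain

$$\Phi'\le-c_1\Phi+O(n^{1-s})$$

for some $c_1>0$. As $\Phi(0)=1$, it follows that $\Phi(u)\le e^{-c_1u}+O(n^{1-s})$.

Hölder's inequality gives $\nu_u(A)\le|A|^g\Phi(u)^{1/s}$. Take $u=t$, and note that a Poisson variable of mean $t$ equals $t$ with probability at least $1/(e\sqrt t)$. Q.E.D.

Set

$$\tau_0=\lceil(g/c)\log n\rceil,\qquad \tau=\lceil\log_2n\rceil\,\tau_0,\qquad K=2C\sqrt{\tau_0},\qquad K'=(2K)^{1/g}.$$

All four are polylog. Let $\Lambda(A)=\max_xf_\tau^A(x)$, and let $\bar f_t^A$ be the average of $f_t^A$ over $\mathcal V$. The next lemma shows that, over this horizon, the starting point matters little.

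**LEMMA 2.** *For every nonempty set $A$,*

$$\Lambda(A)\le K(|A|/n)^g\qquad\text{and}\qquad\Lambda(A)\le3K'\max_{0\le t\le\tau}\bar f_t^A.$$

*Proof.* By Eq. (5), any set $A'$ is occupied after $\tau_0$ steps with probability at most $K(|A'|/n)^g$. Applying this to the last $\tau_0$ steps gives the first inequality.

The set $\{x:f_t^A(x)>K'\bar f_t^A\}$ has at most $n/K'$ vertices, so it is occupied after $\tau_0$ steps with probability at most $1/2$. Thus

$$\max_x f_{t+\tau_0}^A(x)\le\tfrac12\max_x f_t^A(x)+K'\bar f_t^A.$$

Iterating gives $\Lambda(A)\le1/n+2K'\max_{t\le\tau}\bar f_t^A$. Finally, $1/n\le\bar f_0^A$. Q.E.D.

### 5.3. Near Misses Expose the Goal

Let $R=\lceil(4/c)\log\log n\rceil$. Write $B(v)$ for the ball of radius $R$ about $v$, and $B(A)=\bigcup_{v\in A}B(v)$. Each ball has at most $\Delta=d^{R+1}$ vertices, and $\Delta$ is polylog.

Fix any agent strategy. Let $\mathbb P_v$ be the law of the walk when the goal is $v$, and let $\bar{\mathbb P}=\frac1n\sum_v\mathbb P_v$. We use this uniform mixture whatever the true prior is. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$.

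**Definition 4 (Suspects).** The *score* of $v$ and the set of *suspects* at time $t$ are

$$I_t(v)=\sum_{\tau\le j\le t}\bar{\mathbb P}\big(X_j\in B(v)\mid\mathcal F_{j-\tau}\big),\qquad S_t=B(x_0)\cup\{v:I_t(v)>1/2\}.$$

Every finite walk from $x_0$ has positive probability, so these are defined along all walks. The sets $S_t$ increase with $t$, and the adversary can compute them.

**PROPOSITION 4.**

*(a) Along every walk, each $A\subseteq S_t\setminus B(x_0)$ satisfies $|A|\le2t\Delta\,\Lambda(B(A))$.*

*(b) If $\mathbb P_v(T<\infty)=1$, then $\mathbb P_v(v\in S_T)\ge1/2$.*

*Proof.* (a) A vertex lies in at most $\Delta$ balls, and $\bar{\mathbb P}$ is the law of a controlled walk. Hence

$$|A|/2\le\sum_{v\in A}I_t(v)\le t\Delta\,\Lambda(B(A)).$$

(b) We may assume that $v\notin B(x_0)$. Let $\sigma_1$ be the first time the walk is in $B(v)$. Let $\sigma_{i+1}$ be the first such time that is at least $\sigma_i+\tau$. Put $M=\lceil\log_2n\rceil+3$.

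*The goal is usually approached $M$ times.* If $T<\sigma_M$, then $T\in[\sigma_i,\sigma_i+\tau)$ for some $i<M$. At a finite time $\sigma_i$, either the walk is at distance exactly $R$ from $v$, or $i\ge2$ and $\sigma_i=\sigma_{i-1}+\tau$. The second event has probability at most $\Lambda(B(v))$. In the first case, reaching $v$ takes at least $R$ more steps. By Eq. (5) and Lemma 2,

$$\mathbb P_v(T<\sigma_M)\le M\Big(K(\Delta/n)^g+C\sum_{t=R}^{\tau}\sqrt t\,(e^{-ct}+n^{-g})\Big)\le\frac14.$$

The last step holds for large $n$, because the expression in parentheses is $O(1/\log^2n)$.

*A vertex with a low score is rarely approached $M$ times.* Let $E_i$ be the event that $\sigma_i<\infty$ and $I_{\sigma_i}(v)\le1/2$. Then

$$\mathbf 1_{E_{i+1}}\le\sum_{t\ge\tau}\mathbf 1\{\sigma_i\le t-\tau,\ I_t(v)\le1/2\}\;\mathbf 1\{X_t\in B(v)\}.$$

In each summand, the first indicator is $\mathcal F_{t-\tau}$-measurable. When taking expectations under $\bar{\mathbb P}$, we may therefore replace the second indicator by $I_t(v)-I_{t-1}(v)$. The resulting sum is at most $\frac12\mathbf 1_{E_i}$. Thus $\bar{\mathbb P}(E_{i+1})\le\frac12\bar{\mathbb P}(E_i)$, and

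$$\mathbb P_v(E_M)\le n\,\bar{\mathbb P}(E_M)\le n2^{1-M}\le1/4.$$

With probability at least $1/2$, we therefore have both $\sigma_M\le T$ and $I_{\sigma_M}(v)>1/2$. In that case $v\in S_T$. Q.E.D.

### 5.4. Proof of Theorem 2

The inequality $\mathcal Q\le\mathcal Q_{\rm ann}$ is immediate. For the other one, fix a strategy with risk $q$ and delay at most $w$. The agent will simulate this strategy privately, announce the resulting suspects, and visit them.

**Step 1: Suspects are cheap to visit.** Let $S_t$ be computed along any walk, and let $A\subseteq S_t\setminus B(x_0)$ be nonempty. Choose $t'\le\tau$ to maximize $\bar f_{t'}^{B(A)}$.

An attempt to reach $A$ has three parts. The agent mixes, steers optimally for $t'$ steps so as to be in $B(A)$, and then tries to follow a shortest path to $A$ for up to $R$ steps. The attempt takes polylog time. By Lemma 2 and Proposition 4(a), it succeeds with probability at least

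$$\frac{\delta^R\,\Lambda(B(A))}{6K'}\ge\frac{\delta^R\,|A|}{12K'\Delta\,t}.$$

So $A$ can be reached from anywhere in expected time $(t/|A|)\cdot\text{polylog}$. Apply this repeatedly to the suspects that remain unvisited. Summing the harmonic series shows that $S_t\setminus B(x_0)$ can be covered in expected time $t\cdot\text{polylog}$. The set $B(x_0)$ can be covered in expected time at most $\Delta H$.

**Step 2: Hiding the end of the simulation.** A simulated walk that stops at the goal would reveal it. We extend the walk using a weighted tree form of the chain–antichain duality of Dilworth (1950), which we prove directly.

For a finite walk $h$ from $x_0$ with $|h|=t$ steps, let

$$a(h)=\mathbb P\big((X_0,\dots,X_t)=h,\ T=t,\ D\in S_t\big).$$

An *antichain* is a set of finite walks, none of which is a prefix of another. Every antichain has total $a$-weight at most $q$. Indeed, the adversary can guess the current vertex when the observed walk belongs to the antichain.

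Let $a^*(h)$ be the supremum of the weights of antichains consisting of extensions of $h$, with $h$ itself allowed. Then $a^*(h)\ge a(h)$, and $a^*(h)$ is at least the sum of $a^*$ over the one-step extensions of $h$.

Starting with mass $q$ at the walk $(x_0)$, we can thus split the mass recursively so that every $h$ receives at least $a^*(h)$. After normalization, this defines a probability measure $\nu$ on infinite walks, with

$$q\,\nu(h)\ge a(h).\tag{6}$$

Here $\nu(h)$ denotes the probability of the prefix $h$.

**Step 3: The announcing strategy.** Let $a_v$ be the sum of $a(h)$ over the walks $h$ ending at $v$. By Proposition 4(b), $a_v\ge\pi_v/2$.

Given $D=v$, the agent samples such a walk $h$ with probability $a(h)/a_v$. She extends it to an infinite walk $W$, according to $\nu(\cdot\mid h)$. She announces the sets $S_1,S_2,S_4,\dots$ computed along $W$, and covers them in order as in Step 1. Afterwards she walks at random.

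At most one prefix of $W$ ends at $v$ and has positive weight, since it must end at the first visit to $v$. By Eq. (6), the joint law of the goal and $W$ therefore satisfies

$$\mathbb P(D=v,\ W\in\cdot\,)\le2q\,\nu(\cdot)\qquad\text{for every }v.$$

Any guess based on $W$ is thus correct with probability at most $2q$. So the new strategy has risk at most $2q$.

The goal belongs to $S_{|h|}$, and

$$\mathbb E|h|\le2\sum_h|h|\,a(h)\le2w.$$

Summing the bounds of Step 1 over powers of two gives a delay of at most $(H+w)\cdot\text{polylog}$. Since $w\ge H$, Theorem 2 follows. Q.E.D.

### 5.5. Proof of Theorem 3

Two known properties hold for a random $d$-regular graph, with probability tending to 1.

- Its edge expansion is bounded below by a positive constant (Bollobás 1988).
- For each $\eta>0$, there is $\alpha>0$ such that at least $(d-2-\eta)|A|$ edges leave every set $A$ with $|A|\le\alpha n$ (Hoory et al. 2006, Theorem 4.16).

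Hence, for each fixed $b\in(1,d-1)$, there is an $\alpha$ for which $G$ is a $(d,b,\alpha)$-expander with probability tending to 1. In particular, its diameter is $O(\log n)$. Let $p=\delta+\varepsilon/d$ be the probability that a selected edge is crossed.

**Part (a).** Here $p>1/2$, so a target at distance $r$ can be reached in expected time at most $r/(2p-1)$. This gives $H=O(\log n)$. The argument of Section 4.4 gives $\mathcal Q(H+O(k))\le1/k$. Together with Eq. (1), this proves part (a).

**Part (b), lower bounds.** Here $\rho<d-1$ and $\beta=1-\log\rho/\log(d-1)$. Taking $b$ close to $d-1$, we may apply Sections 5.2 and 5.3 with any fixed $g\in(0,\beta)$.

Let $N=|S_t\setminus B(x_0)|$. Proposition 4(a) and Lemma 2 give $N\le2t\Delta K(\Delta N/n)^g$. Put $w=n^\omega$. For $t\le4w$, along every walk,

$$|S_t|\le N_0:=\Delta+\Big\lceil\big(8w\Delta^2Kn^{-g}\big)^{1/(1-g)}\Big\rceil.$$

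Against a strategy with delay at most $w$, the adversary chooses $j$ uniformly from $\{1,\dots,N_0\}$. He guesses the $j$th vertex to become a suspect, at the moment it does, breaking ties in a fixed order.

By Proposition 4(b) and Markov's inequality, $D\in S_T$ and $T\le4w$ hold together with probability at least $1/4$. Therefore

$$\mathcal Q(n^\omega)\ge\frac1{4N_0}\ge n^{-\frac{\omega-g}{1-g}}\big/\text{polylog}.$$

To bound $H$, take $v\notin B(x_0)$. By Eq. (5) and Lemma 2, a controlled walk reaches $v$ by time $t$ with probability at most $o(1)+tKn^{-g}$. Hence $H\ge n^g/\text{polylog}$. Letting $g\uparrow\beta$ proves both lower bounds.

**Part (b), upper bounds.** Let $A$ be nonempty, and let $A^+$ consist of $A$ and its neighbors. If $|A^+|\le\alpha n$, then

$$\frac{d|A^+|}{b+1}\ge e(A^+)\ge d|A|-e(A)\ge\frac{db|A|}{b+1}.$$

Thus $|A^+|\ge\min\{b|A|,\alpha n\}$. It follows that at least $\alpha n$ vertices lie within distance $r=\lceil\log_b(n/|A|)\rceil$ of $A$. After mixing, the agent is at one of them with probability at least $\alpha/2$.

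From there, she repeatedly selects an edge on a shortest path to $A$. She keeps a counter, initially $r$, which decreases by one when that edge is crossed and increases by one otherwise. Until she reaches $A$, the counter is an upper bound on her distance to $A$. She abandons the attempt if the counter reaches $r+1$.

Since $p<1/2$, this stage takes expected time at most $1/(1-2p)$. Put $\theta=(1-p)/p=(d-1)^\beta$. By the gambler's ruin formula, the stage succeeds with probability at least $(\theta-1)/\theta^{r+1}$. Repeating the attempt, she reaches $A$ from anywhere in expected time

$$O\big((n/|A|)^{g'}\log n\big),\qquad g'=\frac{\log\theta}{\log b}.$$

In particular, $H=O(n^{g'}\log n)$.

Take $b$ close enough to $d-1$ that $g'<\omega$. Summing over the number of unvisited targets, we see that any set of at most $k$ vertices can be covered in expected time $O(k^{1-g'}n^{g'}\log n)$.

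Partition $\mathcal V$ into $\lceil n/k\rceil$ such sets. The agent announces the set containing $D$ and covers it, with risk at most $2/k$. Choosing $k$ as large as the budget allows gives

$$\mathcal Q(n^\omega)\le n^{-\frac{\omega-g'}{1-g'}}\cdot\text{polylog}.$$

As $b\uparrow d-1$, we have $g'\downarrow\beta$. This completes the proof of Theorem 3. Q.E.D.

## 6. Conclusions and Model Variations

For a uniform goal, the inverse relation between delay and predictability holds on every network as long as the agent controls more than half of her moves. When she controls fewer than half, the cost of secrecy can grow polynomially with the size of the network. On expanders, the cause is that failed approaches expose the goal, so accidental visits provide almost no cover. Several questions remain.

*Sharper bounds.* We have not determined whether the factor $\log^2(2k)$ in Theorem 1 is needed, or what happens exactly at the thresholds. For simple graphs of bounded degree and general $\varepsilon>1/2$, our upper and lower bounds on the worst-case exponent differ by less than $0.002$, but need not coincide.

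*Beyond expanders.* Theorem 2 uses two features of the graph. Approaches to a vertex usually fail, and the starting point is quickly forgotten. We do not know whether announcing strategies are nearly optimal on all bounded-degree graphs.

*Other dynamics.* Proposition 4 uses only Eq. (5) and the geometry of small balls. It would be interesting to identify the directed networks and Markov decision processes for which a similar estimate holds.

## Appendix A: Proof of Lemma 1

*Proof.* Put $x=\log b$, $\rho=(1+\delta b)/\varepsilon$, and $\varphi(x)=x-\log\rho$. Then $\gamma_b=\varphi(x)/x<1$, and

$$\varphi'(x)=\frac1{1+\delta b},\qquad-\frac14\le\varphi''(x)\le0.$$

The ratio $\gamma_b$ tends to $-\infty$ as $b\downarrow1$, and to 0 as $b\to\infty$. It is positive for large $b$, because $\varepsilon>\delta$. Hence it attains a maximum $\gamma\in(0,1)$, at some $x^*$.

Using $\log\rho\ge1-1/\rho$, we find that for $1<b\le3.5$,

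$$x\varphi'(x)-\varphi(x)\ge\frac{\delta(1+b-b\log b)}{1+\delta b}>0.$$

Thus $x^*>\log3.5$.

At the maximum, $\varphi'(x^*)=\varphi(x^*)/x^*=\gamma$. Taylor's theorem then gives $\varphi(x)\ge\gamma x-(x-x^*)^2/8$. Some integer $b\ge4$ has $|\log b-x^*|<0.14$. For this $b$,

$$\gamma-\gamma_b\le\frac{0.14^2}{8\log4}<0.002.$$

Finally, let $\varepsilon=3/4$. At $b=8$, we have $\varphi'(x)=\varphi(x)/x=1/3$. By concavity, $\varphi(x)\le x/3$ for all $x$, so $\gamma=\gamma_8=1/3$. Q.E.D.
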